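\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}} \def\X{\mathbb{X}} \def\O{\Omega}
\def\ox{\bar x} \def\oy{\bar y} \def\oz{\bar z}
\def\ph{\varphi} \def\vt{\vartheta} \def\la{\langle} \def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Optimality Conditions for\\[0.5ex]
Bolza Problems in Incomplete Functional Spaces}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper gives a short and elementary proof of the necessary optimality conditions of Mohammadi and Mordukhovich for Bolza problems with velocity and endpoint constraints. These conditions hold under metric subregularity in any space of curves between ${\cal C}^\infty$ and $AC$. We linearize the problem with its constraints penalized, take a subgradient of a finite convex function on $\R^{2n}$, and integrate by parts. The outcome is a single inequality that yields the optimality conditions along with bounds on the adjoint arc. No infinite-dimensional multiplier rule, separation theorem, or dual space is used.\\[1ex]
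{\bf Key Words.} Calculus of variations, velocity constraints, necessary optimality conditions, metric subregularity, exact penalization, value function\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49K21, 49K15, 49J53}

\section{Introduction}\label{intro}

Problems of the calculus of variations are traditionally posed over smooth curves, and spaces of such curves are {\em incomplete} in the natural integral norms. This puts them beyond the direct reach of the variational principles on which much of the modern theory of necessary conditions is built. Mohammadi and Mordukhovich \cite[Theorem~3.1]{mm} showed that completeness can be dispensed with for an {\em extended Bolza problem} with pointwise velocity constraints. Under a {\em metric subregularity} qualification condition, they obtained the Euler-Lagrange, Weierstrass-Pontryagin, and transversality conditions in normal form.

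Their proof applies a multiplier rule in normed spaces \cite[Theorem~7.3]{mm0}, which rests on the generalized differential calculus of \cite{mm0}. To check its hypotheses, they invoke a theorem on the Fr\'echet differentiability of Nemytskii operators and a theorem on interchanging minimization and integration. To convert the multiplier into an adjoint arc, they identify the dual of $L^1$, compute a normal cone in that space, and extend the fundamental lemma of the calculus of variations. We know of no other proof of the theorem. The nearest alternative is the multiplier rule of Jourani and Silva \cite[Theorem~3.2]{js}, which needs only G\^ateaux derivatives. It is stated in Banach spaces, however, and it also produces an abstract multiplier that has to be converted.

The proof given here uses none of these results. It rests on the observation that, after linearization, {\em only the endpoint constraint needs a multiplier}. This multiplier is a vector in $\R^{2n}$, and we obtain it as a subgradient of a finite convex function. The adjoint arc is then {\em defined} as a solution of the Euler-Lagrange equation, so its absolute continuity requires no proof. The remaining conditions follow because the initial value and the right-hand side of a linear differential equation can be chosen freely.

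The individual devices are classical, and our contribution is to combine them so that they give the full theorem. The penalization step is Clarke's principle \cite[Proposition~2.4.3]{c}, which we reprove in one line. It is combined with an error bound and then linearized in the proof of \cite[Theorem~3.1]{js}; our Lemma~\ref{lin} is that argument with convex constraint sets and a density step added. For related reductions to unconstrained problems in optimal control, see \cite{a,d,i}. The study of convex variational problems through their optimal value as a function of the endpoints goes back to Rockafellar \cite{r71,r73}. The pairing of the adjoint and variational equations is familiar from \cite{pont}. Two routine steps, differentiating the cost by dominated convergence and using a countable dense set of velocities, are as in \cite{mm} and are carried out below.

Section~\ref{prel} lists the textbook facts that we need, and Section~\ref{main} states the problem and the theorem. The proof consists of the linearization in Section~\ref{red} and the construction of the adjoint arc in Section~\ref{der}. Section~\ref{concl} contains closing comments.

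\section{Basic Definitions and Preliminaries}\label{prel}

Fix $T>0$, and let $\|\cdot\|$ denote the Euclidean norm or the associated matrix norm. We write ${\cal C}^\infty$, $AC$, $L^1$, and $L^\infty$ for the usual spaces of functions from $[0,T]$ to $\R^n$. The space $AC$ of absolutely continuous functions carries the norm
\[
\|x\|_{ac}:=\|x(0)\|+\int_0^T\|\dot x(t)\|\,dt\;\ge\;\max_{t\in[0,T]}\|x(t)\|.
\]
Approximating $\dot x$ in $L^1$ by smooth functions and integrating shows that ${\cal C}^\infty$ is dense in $AC$.

For a nonempty convex set $\O\subset\R^m$, the {\em distance function} $\dist(\cdot;\O)$ is convex and Lipschitz continuous with constant $1$. The {\em normal cone} to $\O$ at $\oz\in\O$ is
\[
N_\O(\oz):=\big\{s\in\R^m\;\big|\;\la s,z-\oz\ra\le0\ \mbox{ for all }\ z\in\O\big\}.
\]
Apart from dominated convergence and integration by parts, we use two standard facts.
\begin{itemize}
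\item[\bf(F1)] Every convex function $V\colon\R^m\to\R$ has a {\em subgradient} at the origin, i.e., a vector $s$ such that $V(\xi)\ge V(0)+\la s,\xi\ra$ for all $\xi\in\R^m$; see \cite[Theorem~23.4]{r70}.
\item[\bf(F2)] Let $A(\cdot)$ be a measurable, essentially bounded $n\times n$ matrix function, and let $h\in L^1$. Then the {\em linear equation} $\dot u+Au=h$ has a solution $u\in AC$ with any prescribed value at a given point of $[0,T]$; see \cite[Appendix~C]{s}.
\end{itemize}

\section{The Extended Bolza Problem}\label{main}

Let $\X$ be a linear space with ${\cal C}^\infty\subset\X\subset AC$, normed by $\|\cdot\|_{ac}$. We are given $\ph\colon\R^{2n}\to\R$, $\vt\colon[0,T]\times\R^n\times\R^n\to\R$, $g\colon[0,T]\times\R^n\to\R^n$, and sets $\O_1\subset\R^n$ and $\O_2\subset\R^{2n}$. The {\em extended Bolza problem} of \cite{mm} is
\begin{equation}\label{P}
\begin{aligned}
&\mbox{minimize}&&J(x):=\ph\big(x(0),x(T)\big)+\int_0^T\vt\big(t,x(t),\dot x(t)\big)\,dt\quad\mbox{over }\ x\in\X\\
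&\mbox{subject to}&&\dot x(t)+g\big(t,x(t)\big)\in\O_1\ \mbox{ a.e.},\qquad\big(x(0),x(T)\big)\in\O_2.
\end{aligned}
\end{equation}
As the definition of $J$ presupposes, the integrand is measurable along the curves considered. Let ${\cal S}$ be the set of $x\in\X$ that satisfy the constraints and have finite cost. A curve $\ox\in{\cal S}$ is an {\em $\X$-strong local minimizer} if $J(\ox)\le J(x)$ for all $x\in{\cal S}$ with $\|x-\ox\|_{ac}$ sufficiently small. The assumptions around $\ox$ are the following.
\begin{itemize}
\item[\bf(H1)] $\ph$ is of class ${\cal C}^1$ near $(\ox(0),\ox(T))$.
\item[\bf(H2)] $\vt(t,x,v)$ is measurable in $t$ and, for a.e.\ $t$, of class ${\cal C}^1$ in $(x,v)$ near $(\ox(t),\dot\ox(t))$. There is a constant $\ell$ such that any $x_1,x_2\in\X$ sufficiently close to $\ox$ satisfy, for a.e.\ $t$,
\[
\big|\vt(t,x_1(t),\dot x_1(t))-\vt(t,x_2(t),\dot x_2(t))\big|\le\ell\big(\|x_1(t)-x_2(t)\|+\|\dot x_1(t)-\dot x_2(t)\|\big).
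\]
\item[\bf(H3)] $\O_1$ and $\O_2$ are convex.
\item[\bf(H4)] $g$ is of class ${\cal C}^1$ in $x$. Both $g$ and $\nabla_xg$ are measurable in $t$ and essentially bounded around $\ox$: for some $r,M>0$ and a.e.\ $t$, we have $\|g(t,x)\|+\|\nabla_xg(t,x)\|\le M$ whenever $\|x-\ox(t)\|\le r$.
\item[\bf(H5)] For some $\kappa>0$ and all $x\in\X$ sufficiently close to $\ox$,
\[
\dist(x;{\cal S})\le\kappa\int_0^T\dist\big(\dot x(t)+g(t,x(t));\O_1\big)\,dt+\kappa\dist\big((x(0),x(T));\O_2\big).
\]
\end{itemize}
These are the assumptions of \cite{mm}, except that we omit the local closedness of $\O_1$ and $\O_2$. The Lipschitz modulus in (H2) is introduced in \cite{mm} as a summable function and then taken to be constant. Example~\ref{ex} shows that the theorem is false for a merely summable modulus. The wording of (H4) is discussed in Remark~\ref{H4}.

Let us abbreviate the data along $\ox$ by
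\begin{gather*}
\oy(t):=\dot\ox(t)+g(t,\ox(t)),\qquad\oz:=(\ox(0),\ox(T)),\qquad c=(c_0,c_T):=\nabla\ph(\oz),\\
A(t):=\nabla_xg(t,\ox(t)),\qquad a(t):=\nabla_x\vt(t,\ox(t),\dot\ox(t)),\qquad b(t):=\nabla_v\vt(t,\ox(t),\dot\ox(t)).
\end{gather*}
With $A^*$ denoting the transpose of $A$, the result of \cite[Theorem~3.1]{mm} reads as follows.

\begin{Theorem}[\textbf{necessary optimality conditions}]\label{thm}
Let $\ox$ be an $\X$-strong local minimizer of \eqref{P} at which {\rm(H1)--(H5)} hold. Then some arc $p\in AC$ satisfies the {\sc Euler-Lagrange equation}
\begin{equation}\label{EL}
\dot p(t)-A(t)^*p(t)=a(t)-A(t)^*b(t)\quad\mbox{for a.e. }t\in[0,T],
\end{equation}
the {\sc Weierstrass-Pontryagin maximization condition}
\begin{equation}\label{WP}
\la p(t)-b(t),\oy(t)\ra=\max_{w\in\O_1}\,\la p(t)-b(t),w\ra\quad\mbox{for a.e. }t\in[0,T],
\end{equation}
and the {\sc transversality inclusion}
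\begin{equation}\label{TR}
\big(p(0),-p(T)\big)\in c+N_{\O_2}(\oz).
\end{equation}
\end{Theorem}

\section{Reduction to a Convex Problem}\label{red}

From now on the assumptions of Theorem~\ref{thm} are in force. By (H1) and the integrated inequality in (H2), the cost $J$ is finite and Lipschitz continuous near $\ox$ in $\X$, with some constant $\ell_J>0$. Put $K:=\kappa\ell_J$. We measure the violation of the constraints by
\[
\rho(y,z):=\int_0^T\dist\big(y(t);\O_1\big)\,dt+\dist(z;\O_2),\qquad(y,z)\in L^1\times\R^{2n}.
\]
The function $\rho$ is convex, vanishes at $(\oy,\oz)$, and has Lipschitz constant $1$ in the norm $\|y\|_{L^1}+\|z\|$. For $u\in AC$, the linearized constraints and cost are
\[
Lu:=\dot u+Au,\qquad Eu:=\big(u(0),u(T)\big),\qquad\Lambda(u):=\la c,Eu\ra+\int_0^T\big(\la a,u\ra+\la b,\dot u\ra\big)\,dt.
\]
The next lemma is the only place where $\X$ plays a role. Its inequality puts no constraint on $u$, which is why it passes from smooth variations to all of $AC$.

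\begin{Lemma}[\textbf{linearized penalty inequality}]\label{lin}
We have $a,b\in L^\infty$ and
\begin{equation}\label{pen}
\Lambda(u)+K\rho(\oy+Lu,\oz+Eu)\ge0\quad\mbox{for all }\ u\in AC.
\end{equation}
\end{Lemma}

\begin{proof}
Fix $u\in{\cal C}^\infty\subset\X$, and let $\tau\downarrow0$ along a sequence. The difference quotients
\[
\frac{\vt(t,\ox+\tau u,\dot\ox+\tau\dot u)-\vt(t,\ox,\dot\ox)}{\tau}\quad\mbox{and}\quad\frac{g(t,\ox+\tau u)-g(t,\ox)}{\tau}
\]
converge a.e.\ to $\la a,u\ra+\la b,\dot u\ra$ and $Au$. By (H2) and (H4), for small $\tau$ they are bounded by $\ell(\|u\|+\|\dot u\|)$ and $M\|u\|$, respectively. The choices $u(t)=e_i$ and $u(t)=te_i$, with $e_i$ the coordinate vectors, show that $a$ and $ta+b$ belong to $L^\infty$. Hence $b\in L^\infty$, and $\Lambda$ is continuous on $AC$. Dominated convergence and (H1) give
\[
J(\ox+\tau u)=J(\ox)+\tau\Lambda(u)+o(\tau),\qquad\big\|g(\cdot,\ox+\tau u)-g(\cdot,\ox)-\tau Au\big\|_{L^1}=o(\tau).
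\]
By (H5) and the properties of $\rho$ listed above, there are curves $x_\tau\in{\cal S}$ with
\[
\|x_\tau-(\ox+\tau u)\|_{ac}\le\kappa\rho(\oy+\tau Lu,\oz+\tau Eu)+o(\tau)\le\tau\kappa\rho(\oy+Lu,\oz+Eu)+o(\tau).
\]
In particular $x_\tau\to\ox$, so for small $\tau$ the minimality of $\ox$ yields
\begin{align*}
0\le J(x_\tau)-J(\ox)&\le J(\ox+\tau u)-J(\ox)+\ell_J\|x_\tau-(\ox+\tau u)\|_{ac}\\
&\le\tau\big[\Lambda(u)+K\rho(\oy+Lu,\oz+Eu)\big]+o(\tau).
\end{align*}
This proves \eqref{pen} for $u\in{\cal C}^\infty$. Its left-hand side is continuous on $AC$, so the general case follows by density.
\end{proof}

\section{Derivation of the Optimality Conditions}\label{der}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
{\em Step 1: the endpoint multiplier.} For $\xi\in\R^{2n}$ define
\[
V(\xi):=\inf_{u\in AC}\big[\Lambda(u)+K\rho(\oy+Lu,\oz+Eu+\xi)\big].
\]
Taking $u=0$ gives $V(\xi)\le K\|\xi\|$, and \eqref{pen} gives $V(\xi)\ge-K\|\xi\|$. Thus $V$ is finite and $V(0)=0$. It is convex because the bracket is jointly convex in $(u,\xi)$. By (F1), it has a subgradient $s=(s_0,s_T)$ at the origin. The subgradient inequality at $\xi=z-\oz-Eu$ implies that
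\begin{equation}\label{sub}
\la s,z-\oz\ra\le\Lambda(u)+\la s,Eu\ra+K\rho(\oy+Lu,z)\quad\mbox{for all }\ u\in AC,\ z\in\R^{2n}.
\end{equation}

{\em Step 2: the adjoint arc.} Using (F2), let $p\in AC$ solve \eqref{EL} with $p(T)=-c_T-s_T$. Then for every $u\in AC$ we have
\[
\frac{d}{dt}\la p,u\ra=\la a+A^*(p-b),u\ra+\la p,\dot u\ra=\la a,u\ra+\la b,\dot u\ra+\la p-b,Lu\ra\quad\mbox{a.e.},
\]
and integration over $[0,T]$ gives
\[
\Lambda(u)+\la s,Eu\ra=\la c_0+s_0-p(0),u(0)\ra-\int_0^T\la p-b,Lu\ra\,dt.
\]
Substitute this into \eqref{sub}. By (F2), both $u_0:=u(0)$ and $y:=\oy+Lu$ can be prescribed at will. Therefore
\begin{equation}\label{key}
\la p(0)-c_0-s_0,u_0\ra+\int_0^T\la p-b,y-\oy\ra\,dt+\la s,z-\oz\ra\le K\rho(y,z)
\end{equation}
for all $u_0\in\R^n$, $y\in L^1$, and $z\in\R^{2n}$.

{\em Step 3: the conditions.} Starting from $(u_0,y,z)=(0,\oy,\oz)$, we vary one argument of \eqref{key} at a time while keeping $\rho(y,z)=0$. Varying $u_0$ over $\R^n$ gives $p(0)=c_0+s_0$, and varying $z$ over $\O_2$ gives $s\in N_{\O_2}(\oz)$. Together with the choice of $p(T)$, this is \eqref{TR}.

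Finally, fix $w\in\O_1$. Let $y:=w$ on the set where $\la p(t)-b(t),w-\oy(t)\ra>0$, and let $y:=\oy$ elsewhere. Then \eqref{key} forces this set to have measure zero. Applying this to a countable dense subset of $\O_1$, we find that for a.e.\ $t$ the inequality $\la p(t)-b(t),w-\oy(t)\ra\le0$ holds for all $w\in\O_1$. Since $\oy(t)\in\O_1$ a.e., this is \eqref{WP}.
\end{proof}

The theorem is now proved. We add one consequence of the proof and two comments on the assumptions.

\begin{Remark}[\textbf{bounds on the adjoint arc}]\label{quant}
Let $B:=\{t\;|\;\|p(t)-b(t)\|>K\}$. Testing \eqref{key} with $(0,\oy+{\bf1}_B(p-b),\oz)$ gives $\int_B\|p-b\|^2dt\le K\int_B\|p-b\|\,dt$, so $B$ has measure zero. Testing it with $(0,\oy,\oz+s)$ gives $\|s\|^2\le K\|s\|$. Hence
\[
\|p(t)-b(t)\|\le\kappa\ell_J\ \mbox{ a.e.}\qquad\mbox{and}\qquad\big\|\big(p(0),-p(T)\big)-c\big\|\le\kappa\ell_J.
\]
This is the counterpart for \eqref{P} of the multiplier bound in \cite[Theorem~7.3]{mm0}. Estimates of this kind were left for future work in \cite[Remark~5.2]{mm}.
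\end{Remark}

\begin{Remark}[\textbf{boundedness of the constraint mapping}]\label{H4}
Put $m:=\|g\|+\|\nabla_xg\|$. In the proof of \cite[Theorem~4.2]{mm}, assumption (H4) is used in the form that $m(\cdot,x(\cdot))$ is essentially bounded for each $x\in L^\infty$ with $\|x-\ox\|_{L^\infty}\le r$. This implies the uniform bound in our wording. Indeed, let $(h_j)$ be a dense sequence in the ball of radius $r$ about the origin of $\R^n$. The function $M(t):=\sup_jm(t,\ox(t)+h_j)$ is measurable and equals the maximum of $m(t,\ox(t)+\cdot)$ over the closed ball. Let $j(t)$ be the first index with $m(t,\ox(t)+h_{j(t)})>M(t)-1$. The measurable function $x(t):=\ox(t)+h_{j(t)}$ then shows that $M(\cdot)$ is essentially bounded.
\end{Remark}

\begin{Example}[\textbf{failure for a summable Lipschitz modulus}]\label{ex}
Let $n=T=1$, $\X={\cal C}^1$, $\ph=0$, $g=0$, $\O_1=[0,\infty)$, $\O_2=\{(0,0)\}$, and $\vt(t,x,v)=-v/\sqrt t$ for $t>0$. The only feasible curve is $\ox=0$, which is therefore a minimizer. Since $|v|=v+2\dist(v;\O_1)$, we have
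\[
\|x\|_{ac}=|x(0)|+x(1)-x(0)+2\int_0^1\dist\big(\dot x(t);\O_1\big)\,dt,
\]
and so (H5) holds with $\kappa=3$. Assumptions (H1), (H3), and (H4) are obvious, and (H2) holds with the summable modulus $\ell(t)=1/\sqrt t$ in place of a constant. Now \eqref{EL} says that $p$ is constant, whereas \eqref{WP} requires $p+1/\sqrt t\le0$ a.e. No such $p$ exists.
\end{Example}

\section{Conclusions}\label{concl}

We have proved the optimality conditions of \cite{mm} for every space ${\cal C}^\infty\subset\X\subset AC$, and without closedness of the constraint sets. Incompleteness is handled by the density step in Lemma~\ref{lin}. Metric subregularity makes the value function $V$ finite, which accounts for the normal form of the conditions. The only duality argument required is the existence of a subgradient of this function on $\R^{2n}$.

\end{document}
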